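# Higher-order response of averaged Langevin dynamics: estimation below $d^{k/2}$ samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Damian and Lee (2026) showed that the time average of high-temperature Langevin dynamics recovers a planted direction $\theta^\star\in S^{d-1}$ from about $d^{k/2}$ samples, in tensor PCA and in single-index models. Their estimator is the first-order term of the average in the inverse temperature. We ask what the higher-order terms know. We prove that the term of order $D$ is by itself a consistent estimator once $n\gg d^{k/2+O(1/D)}/D^{k/2-1}$, for every $D=o(d^{k/(k+2)})$ of the right parity. A fixed linear combination of time averages at $2D+1$ temperatures isolates this term. Averaged Langevin dynamics therefore attains the subexponential tradeoff between time and samples known for tensor PCA, and extends it to single-index models. For single-index models we prove matching low-degree lower bounds, up to a constant for estimation and with the exact constant for testing.

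## 1 Introduction

A basic test for a local algorithm is whether it can find a direction hidden in a high-dimensional random landscape. Two standard examples are order-$k$ tensor PCA (Montanari and Richard, 2014) and Gaussian single-index models. In the latter, $k$ is the information exponent (Ben Arous et al., 2021) or, after the best label transformation, the generative exponent (Damian et al., 2024). Online SGD needs about $d^{k-1}$ samples. Partial traces and smoothing reduce this to $d^{k/2}$ (Hopkins et al., 2016; Damian et al., 2023, 2024), an exponent believed to be optimal for polynomial time.

With more time, fewer samples suffice. In tensor PCA, the sum-of-squares and Kikuchi hierarchies use about $d^{k/2}/D^{k/2-1}$ samples in time $d^{O(D)}$ (Bhattiprolu et al., 2017; Wein et al., 2019; Kothari and Xu, 2026; see also Li, 2025). Low-degree lower bounds match this up to constants (Kunisky et al., 2019, 2024). For single-index models, Damian et al. (2024) proved a low-degree lower bound for testing. We know of no earlier algorithm that attains the corresponding subexponential tradeoff.

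Wei, Damian and Lee (2026) found that Langevin dynamics reaches the scale $d^{k/2}$ if its iterates are averaged, although the iterates themselves stay near the equator. The average needs $d^{\lceil k/2\rceil}$ samples, and a second stage removes the ceiling. Das and Schramm (2026) combine averaging with annealing to solve tensor PCA when $n\ge C_kd^{k/2}$. Both works expand the average in the inverse temperature $\epsilon$, keep the linear term, and bound the rest as error.

We show that the discarded terms are better estimators than the one that is kept.

**Theorem 1 (Main theorem, informal).** *Let $\log d\ll D\ll d^{k/(k+2)}$, with $D$ odd if $k$ is odd. The coefficient of $\epsilon^D$ in the long-run average of Langevin dynamics recovers $\theta^\star$ when, for some fixed $\gamma>0$,*
$$n\ \ge\ \frac{1+\gamma}{\lambda^2}\Big(\frac dk\Big)^{k/2}\Big(\frac eD\Big)^{k/2-1}.$$
*Here $\lambda$ is an explicit constant of the model. Algorithm 1 estimates this coefficient in time $n^{O(D)}$. In single-index models, if $n$ is below the same expression with $1-\gamma$ in place of $1+\gamma$, no statistic of order $D$ separates the data from noise.*

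## 2 Setup and Main Contributions

### 2.1 Notation

We fix $k\ge3$ and let $d\to\infty$. Norms are Euclidean or Frobenius, and $a\gg b$ means $a/b\to\infty$. We write $\mu$ for the uniform measure on $S^{d-1}$, $\nu_p=\mathbb E_{z\sim\mu}|z_1|^p$ for its moments, and $h_l$ for the normalized Hermite polynomials. The quantity we average is
$$f(z)=z\ \text{ with } s=1\quad(k\text{ odd}),\qquad f(z)=zz^\top-I/d\ \text{ with } s=2\quad(k\text{ even}).$$

Throughout, $1\le D=o(d^{k/(k+2)})$. Define
$$n_D=(D!/\nu_{kD})^{1/D},\qquad n_D^\star=n_D\,d^{s/(2D)}.$$
By Stirling's formula,
$$n_D\asymp \frac{d^{k/2}}{D^{k/2-1}},\qquad\text{and}\qquad n_D\sim\Big(\frac dk\Big)^{k/2}\Big(\frac eD\Big)^{k/2-1}\ \text{ if }D\to\infty.\tag{1}$$

### 2.2 Setting

Each model comes with a Gibbs weight $w_\epsilon$ on the sphere.

#### 2.2.1 Tensor PCA

We observe $Y=\theta^{\star\otimes k}+n^{-1/2}G$, where $G$ has i.i.d. standard Gaussian entries. We set $\lambda=1$ and
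$$w_\epsilon(z)=\exp\big(\epsilon n\langle Y,z^{\otimes k}\rangle-\epsilon^2n/2\big).$$
The second term is constant in $z$ and does not affect the dynamics.

#### 2.2.2 Single-Index Models

A sample $(x,y)\sim P_{\theta^\star}$ has $x\sim N(0,I_d)$. The law of $y$ given $x$ depends only on $\theta^\star\cdot x$, in a known way that does not vary with $d$. Following Damian et al. (2024), let
$$\zeta_l(y)=\mathbb E[h_l(\theta^\star\cdot x)\mid y],\qquad \lambda_l^2=\mathbb E\,\zeta_l(y)^2\le 1.$$
The generative exponent $k$ is the least $l\ge1$ with $\lambda_l>0$, and we put $\lambda=\lambda_k$.

We use $n'\sim\mathrm{Poisson}(n)$ samples, which a learner can extract from $(1+o(1))n$ samples with probability $1-o(1)$. The weight is
$$w_\epsilon(z)=\prod_{i\le n'}\big(1+\epsilon\psi_i(z)\big),\qquad\psi_i(z)=\zeta_k(y_i)\,h_k(z\cdot x_i).$$
To first order in $\epsilon$, $-\log w_\epsilon$ is a correlation loss on transformed labels.

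**Definition 1.** A *statistic of order $D$* has the form
$$F=\sum_{j=0}^D\ \sum_{i_1,\dots,i_j\text{ distinct}}g_j\big((x_{i_1},y_{i_1}),\dots,(x_{i_j},y_{i_j})\big).$$
Each kernel $g_j$ is symmetric. It is a polynomial of any degree in the inputs, whose coefficients are functions of the labels with finite moments of all orders.

### 2.3 The Learning Algorithm

Spherical Langevin dynamics is the diffusion
$$d\theta=\Big(-\frac{d-1}2\theta+\frac12\nabla_\theta\log w_\epsilon(\theta)\Big)dt+P_\theta^\perp\,dW_t,\tag{2}$$
where $\nabla_\theta$ is the spherical gradient and $P^\perp_\theta=I-\theta\theta^\top$. For tensor PCA it is the process of Wei et al. (2026), with $\epsilon$ rescaled.

**Definition 2.** The long-run average of $f(\theta_t)$ under (2) is
$$M(\epsilon)=\frac{\mathbb E_{z\sim\mu}[f(z)w_\epsilon(z)]}{\mathbb E_{z\sim\mu}[w_\epsilon(z)]}=\sum_{j\ge1}M_j\epsilon^j\qquad(\epsilon\text{ small}).$$
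We call $M_D$ the *response of order $D$*.

The response $M_1$ is the partial-trace estimator. In single-index models, $M_D$ is a statistic of order $D$.

> **Algorithm 1.** Input: the data and an order $D$.
>
> 1. Set $h=n^{-4(k+1)}$ and $T=h^{-3D}$.
> 2. For $j=0,\dots,2D$, run (2) with $\epsilon=jh$ from $\theta_0\sim\mu$, and compute $\hat M^{(j)}=\frac1T\int_0^Tf(\theta_t)\,dt$.
> 3. Form $\hat M=\sum_j\omega_j\hat M^{(j)}$, where $\omega_j$ is the coefficient of $X^D$ in $\prod_{0\le i\le 2D,\,i\ne j}\frac{X-i}{j-i}$.
> 4. Return $\hat\theta=\hat M/\|\hat M\|$ if $k$ is odd, and a top unit eigenvector $\hat\theta$ of $\hat M$ if $k$ is even.

Step 3 is Richardson extrapolation. Dieuleveut et al. (2020) use the same device across step sizes to reduce the bias of averaged SGD.

### 2.4 Main Contributions

- We take averaged Langevin dynamics polynomially below $d^{k/2}$ samples, with no second stage and no lifting to a larger state space.
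- We obtain the tradeoff $n\asymp d^{k/2}/D^{k/2-1}$ for every single-index model with generative exponent $k\ge3$.
- We prove a low-degree estimation lower bound for single-index models at the scale $n_D^\star$ where $M_D$ succeeds. For odd $k$, the ceiling in $d^{\lceil k/2\rceil}$ is the case $D=1$ of the factor $d^{1/(2D)}$.
- For $D\gg\log d$, we show that the response recovers $\theta^\star$ at the exact threshold for testing with statistics of order $D$.

## 3 Main Results

Our first two results hold in both models.

**Theorem 2 (The response is consistent).** *Let $kD+s$ be even, and suppose that for some fixed $\gamma>0$,*
$$\Big(\frac{\lambda^2n}{(1+\gamma)\,n_D^\star}\Big)^D\to\infty.\tag{3}$$
*Then there are deterministic numbers $c_D\gtrsim1/d$ such that $\|M_D/c_D-f(\theta^\star)\|\to0$ in probability.*

For fixed $D$, condition (3) reads $n\gg d^{k/2+s/(2D)}$. When $k=3$, the orders $D=1,3,5,\dots$ give the sample sizes $d^2,d^{5/3},d^{8/5},\dots$. For $D\gg\log d$ we have $n_D^\star\sim n_D$, and (3) is the condition in Theorem 1.

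**Theorem 3 (Recovery).** *Under the assumptions of Theorem 2, Algorithm 1 runs for total time $n^{O(D)}$ and $|\hat\theta\cdot\theta^\star|\to1$ in probability. For odd $k$ the sign is also correct. The same guarantee holds for a discrete algorithm that uses $n^{O(D)}$ real operations and stores $O(d^s)$ real numbers besides the data.*

Taking $D$ to be an odd integer near $Cd^{(k-2\alpha)/(k-2)}$, with $C$ large, gives the following tradeoff.

**Corollary 1.** *For every $\alpha\in(\frac{2k}{k+2},\frac k2)$, one can recover $\theta^\star$ from $n=d^\alpha$ samples in time $\exp\big(O(d^{(k-2\alpha)/(k-2)}\log d)\big)$.*

We now turn to lower bounds for single-index models, with $\theta^\star\sim\mu$. The first uses the noise model of Wei et al. (2026).

**Theorem 4 (Estimation lower bound).** *Suppose $y=\sigma(\theta^\star\cdot x)+\xi$, with $\sigma$ bounded and $\xi\sim N(0,1)$ independent of $x$. There is a constant $C=C(\sigma)$ such that, for large $d$, every vector- or matrix-valued statistic $F$ of order $D$ satisfies*
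$$\big(\mathbb E\langle F,f(\theta^\star)\rangle\big)^2\le C\,\frac n{n_D^\star}\,\mathbb E\|F\|^2.$$

The second holds for every link. Let $P$ be the planted law, and let $Q$ be the law with the same marginals under which $x$ and $y$ are independent.

**Theorem 5 (Exact testing threshold).** *Let $D\to\infty$ and fix $\gamma\in(0,1)$.*

1. *If $\lambda^2n\le(1-\gamma)n_D$, every real statistic $F$ of order $D$ has $|\mathbb E_PF-\mathbb E_QF|\le o(1)\sqrt{\mathrm{Var}_QF}$.*
2. *If $\lambda^2n\ge(1+\gamma)n_D$, some statistic $F$ of order $D$ has $(\mathbb E_PF-\mathbb E_QF)^2\gg\mathrm{Var}_PF+\mathrm{Var}_QF$.*

Part 1 adapts the low-degree calculation of Damian et al. (2024) to Definition 1.

## 4 Overview of Proof Ideas

### 4.1 Why a High Order Helps

Let $m=z\cdot\theta^\star$ and $\bar n=\lambda^2n$. In both models $\mathbb E\,w_\epsilon(z)=e^{\epsilon\bar nm^k}$. When $kj$ is even, the $j$th coefficient of the partition function therefore has mean $\bar n^j\nu_{kj}/j!$. Its pure-noise part has *variance* of about the same size, so the signal wins when this number is large.

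Since $\nu_{kj}$ grows like $(j!)^{k/2}d^{-kj/2}$ up to exponential factors, the sequence first falls and then rises. At $\bar n=n_D$ it returns to one at $j=D$. For tensor PCA, these are the terms of the low-degree likelihood ratio norm (Kunisky et al., 2019).

### 4.2 Why the Normalization Helps

The numerator of $M$ would not suffice. Its coefficient of order $D$ contains the noise of the partial-trace estimator, multiplied by the large scalar signal of order $D-1$. This product can exceed the useful signal by a power of $d$.

Dividing by the partition function cancels all such products. We prove that
$$M(\epsilon)\approx(\text{average under the signal alone})+(\text{average under the noise alone}).$$
The approximation holds as a power series truncated at order $D$, in a weighted $\ell^1$ norm. Truncation lets us work at radii where we have no control of the full series. At order $D$ the first summand dominates. The division is handled as in Bender's (1975) treatment of factorially growing series.

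### 4.3 Recovery of $\theta^\star$

At the temperatures of Algorithm 1, each diffusion is a bounded perturbation of Brownian motion and mixes quickly. Its time average approximates $M(jh)$ to accuracy $n^{-\Theta(D)}$. Interpolation then removes every response of order at most $2D$ except $M_D$.

## 5 Discussion

**Range of $D$.** Our restriction on $D$ is equivalent to $D^2\ll n_D$, which we use to show that the amplitude of $M_D$ concentrates. We expect its direction to remain accurate for all $D=o(d)$, but we have not proved this.

**Scope.** The lower bounds concern a restricted class of statistics. Theorem 4 is a mean-square statement, as is usual for low-degree estimation, while Theorem 2 holds in probability. Theorem 4 also does not cover spectral postprocessing, which is how Wei et al. (2026) reach $d^{k/2}$ with $D=1$ for even $k$. We have not optimized the exponent in $n^{O(D)}$ and claim no speedup over Kikuchi methods for tensor PCA.

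**The loss.** For single-index models, the product form of $w_\epsilon$ keeps a sample from appearing twice in one coefficient of the weight. Our proof does not cover the higher responses of the linear correlation loss.

## Appendix A. Preliminaries

Constants may depend on $k$, $\gamma$ and the link, and $d$ is large. Set
$$\bar n=\lambda^2n,\qquad\rho=n_D/\bar n,\qquad q=(D/d)^{s/2},\qquad B_j=n_D^j\nu_{kj}/j!.$$
Thus $B_0=B_D=1$. By (1) and the range of $D$,
$$D^2/n_D\to0,\qquad d/n_D\to0.\tag{4}$$

**Lemma 1.**

(a) *We have $\nu_a\nu_b\le\nu_{a+b}$. For $0\le p\le d$, we have $c\sqrt{(p+1)/d}\le\nu_{p+1}/\nu_p\le\sqrt{(p+1)/d}$.*

(b) *For $0\le j\le D$, we have $B_j\le C(j/D)^{j/3}\le Ce^{-\min(j,D-j)/6}$. Hence $\sum_{j\le D}B_j\le C$, and $\sum_{1\le j\le D/2}B_j\to0$ if $D\to\infty$.*

*Proof.* Recall that $\nu_p=\Gamma(\frac{p+1}2)\Gamma(\frac d2)/\big(\sqrt\pi\,\Gamma(\frac{d+p}2)\big)$. The sequence $\nu_p$ is log-convex, $\nu_0=1$, and $\nu_{p+2}/\nu_p=(p+1)/(d+p)$. These facts give (a).

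For (b), Stirling's formula gives
$$\nu_{kj}/j!\asymp(j+1)^{-1/2}j^{(k/2-1)j}e^{-g(j)},$$
where $g(j)$ is $\log\Gamma(\frac{d+kj}2)-\log\Gamma(\frac d2)$ plus a multiple of $j$. Since $g(0)=0$ and $0\le g''\le C/d$,
$$B_j=\frac{\nu_{kj}/j!}{(\nu_{kD}/D!)^{j/D}}\le C\Big(\frac{(D+1)^{j/D}}{j+1}\Big)^{1/2}\Big(\frac jD\Big)^{(k/2-1)j}e^{Cj(D-j)/d}.$$
The first bracket is at most one by concavity of the logarithm. Both bounds on $B_j$ now follow from $k/2-1\ge1/2$, $D=o(d)$ and $j\log(D/j)\ge j(D-j)/D$. The last claim follows by dominated convergence. ∎

For independent $z,z'\sim\mu$, write $m=z\cdot\theta^\star$ and $\bar m=\sqrt{1-m^2}$, and similarly for $z'$. Then
$$R:=z\cdot z'=u+v,\qquad u=mm',\qquad v=\bar m\bar m't,$$
where $t$ is a coordinate of a uniform point on $S^{d-2}$, independent of $(m,m')$.

**Lemma 2.** *Write $w_\epsilon(z)=S(z)V(z)$, where $S(z)=e^{\epsilon\bar nm^k}$ and $V(z)=\sum_{r\ge0}\epsilon^rV_r(z)$. Then $V_0=1$ and, with expectation over the data,*
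$$\mathbb E[V_r(z)V_{r'}(z')]=\mathbf 1_{r=r'}\frac{(\bar nK)^r}{r!},\qquad K=\sum_{b=0}^k\binom kbA_b\,u^bv^{k-b}.$$
*Here $A_0=1$ and $0\le A_b\le A^b$ for a constant $A\ge1$.*

*Proof.* It suffices to compare coefficients in
$$\mathbb E[w_\epsilon(z)w_{\epsilon'}(z')]=\exp\big(\bar n(\epsilon m^k+\epsilon'm'^k+\epsilon\epsilon'K)\big).\tag{5}$$
For tensor PCA, (5) is a Gaussian integral, with $K=R^k$.

For single-index models, write $z=m\theta^\star+\bar mz_\perp$. Then
$$h_k(z\cdot x)=\sum_{b=0}^k\binom kb^{1/2}m^b\bar m^{k-b}\,h_b(\theta^\star\cdot x)\,h_{k-b}(z_\perp\cdot x).$$
The part of $x$ orthogonal to $\theta^\star$ is independent of $(\theta^\star\cdot x,y)$. Hence $\mathbb E\psi_i(z)=\lambda^2m^k$ and $\mathbb E\psi_i(z)\psi_i(z')=\lambda^2K$, with
$$A_b=\lambda^{-2}\,\mathbb E[\zeta_k(y)^2h_b(\theta^\star\cdot x)^2].$$
This is finite because $\zeta_k(y)$ has moments of all orders. Now (5) follows from the Poisson identity $\mathbb E\prod_{i\le n'}(1+g(x_i,y_i))=e^{n\mathbb Eg}$. The same identity with absolute values justifies comparing coefficients. ∎

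Fix $\eta>0$ with $(1+\eta)^k<1+\gamma$. For $a,b\ge0$ we have $a+b\le\max\{(1+\eta)a,(1+1/\eta)b\}$. Also $\mathbb E|t|^p\le C\nu_p$ for $p\le d$, by the formula for $\nu_p$. Therefore
$$J(l,p):=\mathbb E\big[|u|^l(|t|+A|u|)^p\big]\le C(1+\eta)^p\nu_l^2\nu_p+C^p\nu_{l+p}^2.\tag{6}$$

## Appendix B. Proof of Theorem 2

By passing to subsequences, we may assume that $D$ is constant or that $D\to\infty$. In the first case, constants may depend on $D$.

We work with power series in $\epsilon$ modulo $\epsilon^{D+1}$, under the submultiplicative norms
$$|F|_\tau=\sum_{j=0}^D\|F_j\|\tau^j.$$
With $\mathbb E_z$ denoting the average over $z\sim\mu$, define
$$\begin{aligned}Z&=\mathbb E_z[SV],&\bar Z&=\mathbb E_zS,&\tilde Z&=\mathbb E_zV,\\ U&=\mathbb E_z[fSV],&\bar U&=\mathbb E_z[fS],&\tilde U&=\mathbb E_z[fV].\end{aligned}$$
Then $M=U/Z$. The average under the noise alone is $\tilde M=\tilde U/\tilde Z$.

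Put $f_0=1$ and $f_s=f$. For $a\in\{0,s\}$, let
$$\mathcal E_a=\mathbb E_z\big[f_a\,(S-\bar Z)(V-1)\big].$$
Since $\mathbb E_zf=0$, we have $Z=\bar Z\tilde Z+\mathcal E_0$ and $U=\bar U+\bar Z\tilde U+\mathcal E_s$. The term $\bar Z\tilde U$ cancels in $U-\tilde MZ$, which gives the exact identity
$$M=\tilde M+\frac{\bar U+\mathcal E_s-\tilde M\mathcal E_0}{Z}.\tag{7}$$

**Lemma 3 (Signal).** *We have $|\bar Z|_\rho+|1/\bar Z|_\rho\le C$ and $|\bar U|_\rho\le Cq$. If $kD+s$ is even, the $D$th coefficient of $\bar U/\bar Z$ is $c_Df(\theta^\star)$, where $\rho^Dc_D\asymp q$.*

*Proof.* We have $\rho^j\bar Z_j=B_j\mathbf 1\{kj\text{ even}\}$, so $|\bar Z|_\rho\le C$.

By symmetry, $\mathbb E[f(z)\mid m]=g(m)f(\theta^\star)$, where $g(m)=m$ for odd $k$ and $g(m)=(dm^2-1)/(d-1)$ for even $k$. Thus $\bar U=\alpha f(\theta^\star)$ with $\alpha=\mathbb E_z[g(m)S]$. Moreover,
$$\mathbb E[g(m)m^{kj}]=\nu_{kj+1}\mathbf 1\{j\text{ odd}\}\quad(k\text{ odd}),\qquad \mathbb E[g(m)m^{kj}]=\frac{kj}{d+kj}\,\nu_{kj}\quad(k\text{ even}).$$
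By Lemma 1, $\alpha_0=0$ and $0\le\rho^j\alpha_j\le CqB_j$, so $|\bar U|_\rho\le Cq$. Also $\rho^D\alpha_D\asymp q$ when $kD+s$ is even.

Suppose $D\to\infty$. Write $\bar Z=1+Z_{\rm lo}+Z_{\rm hi}$, where $Z_{\rm hi}$ collects the orders above $D/2$. Then $|Z_{\rm lo}|_\rho\to0$, and $Z_{\rm hi}^2=0$ in the truncated algebra. Hence
$$\frac1{\bar Z}=\frac1{1+Z_{\rm lo}}-\frac{Z_{\rm hi}}{(1+Z_{\rm lo})^2}=1-Z_{\rm hi}+o(1)$$
in the norm $|\cdot|_\rho$. In particular $|1/\bar Z|_\rho\le C$. By Lemma 1(b),
$$\rho^Dc_D=\rho^D\alpha_D-\rho^D\sum_{1\le j<D/2}\alpha_j\bar Z_{D-j}+o(q)=\rho^D\alpha_D+o(q).$$

Suppose $D$ is constant. Then $1/\bar Z=\sum_{l\le D}(1-\bar Z)^l$ has bounded norm. The coefficient $c_D$ is $\bar n^D/D!$ times the joint cumulant $\kappa(g(m),m^k,\dots,m^k)$, with $D$ copies of $m^k$. After multiplication by $d^{(kD+s)/2}$, this cumulant converges to $\kappa(N^s,N^k,\dots,N^k)$ for a standard Gaussian $N$.

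By Wick's formula, the limit counts connected pairings of half-edges on one vertex of degree $s$ and $D$ vertices of degree $k$. Such a pairing exists: join the vertices in a path and pair the remaining half-edges arbitrarily. Since $n_D^D\asymp d^{kD/2}$, we get $\rho^Dc_D\asymp d^{-s/2}\asymp q$. ∎

**Lemma 4 (Noise).** *Let $\rho\le\vartheta\le1/(1+\gamma)$, with $\vartheta\to0$ if $D$ is constant. Put $\tau=\sqrt{\rho\vartheta}\ge\rho$. Then each of the following tends to zero in $L^2$:*
$$|\tilde Z-1|_\tau,\qquad d^{s/4}|\tilde U|_\tau,\qquad\frac{|\mathcal E_s|_\rho}q,\qquad\frac{|\mathcal E_0|_\rho}{q\,d^{s/4}},\qquad|\mathcal E_0|_\rho.$$

*Proof.* Let $\vartheta'=(1+\eta)^k\vartheta$, which is bounded away from one, and set
$$\delta=\sum_{r=1}^Dr\,(B_r\vartheta'^r)^{1/2},\qquad\delta'=D/\sqrt{n_D}.$$
Then $\delta\to0$ by Lemma 1(b) and dominated convergence, and $\delta'\to0$ by (4).

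Since $f_a(z)$ is the image of $z^{\otimes a}$ under an orthogonal projection, Lemma 2 gives, for any bounded function $\phi$,
$$\mathbb E\big\|\mathbb E_z[f_a\,\phi(m)V_r]\big\|^2\le\frac{\bar n^r}{r!}\,\mathbb E\big[\phi(m)\phi(m')R^aK^r\big].\tag{8}$$
With $p=kr+a$, we can expand
$$R^aK^r=\sum_{b=0}^p\beta_bu^bv^{p-b},\qquad\beta_0=1,\qquad0\le\beta_b\le\binom pbA^b.\tag{9}$$

*Step 1: the noise alone.* Take $\phi=1$ and $1\le r\le D$. Since $\nu_p\le(p/d)^{p/2}$ and $p=o(d)$, (6) gives $J(0,p)\le C(1+\eta)^p\nu_p$. Using $\tau^2\bar n=\vartheta n_D$, we obtain
$$\tau^{2r}\,\mathbb E\|\mathbb E_z[f_aV_r]\|^2\le\frac{(\vartheta n_D)^r}{r!}J(0,p)\le CB_r\vartheta'^r(r/d)^{a/2}.$$
Summing square roots bounds the first two quantities by $C\delta$ in $L^2$.

*Step 2: the gain from centering.* Let $\phi_i(m)=m^{ki}-\mathbb Em^{ki}$. Then
$$\mathcal E_a=\sum_{i,r\ge1,\ i+r\le D}\epsilon^{i+r}\mathcal E_a^{i,r},\qquad\mathcal E_a^{i,r}=\frac{\bar n^i}{i!}\,\mathbb E_z[f_a\,\phi_i(m)V_r].$$
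We claim that
$$\mathbb E\big[\phi_i(m)\phi_i(m')R^aK^r\big]\le Cr^2J(ki+s,\,p-s).\tag{10}$$
Insert (9) and consider the terms in turn.

- For $b=0$, we may replace $v^p$ by $(1-\bar m^p)(1-\bar m'^p)t^p$, because $\phi_i$ is centered. As $0\le1-\bar m^p\le pm^2$, this is at most $p^2|u|^s|t|^{p-s}$ in absolute value.
- For $b=1$ and $s=2$, the exponent $p-1$ is odd, so the term vanishes on averaging over $t$.
- For $b\ge s$, use $|v|\le|t|$ and $\binom pb\le p^s\binom{p-s}{b-s}$.

The left side of (10) is therefore at most
$$Cp^2\,\mathbb E\big[|\phi_i(m)\phi_i(m')|\,|u|^s(|t|+A|u|)^{p-s}\big].$$
Expand the last power and use $\mathbb E[|\phi_i(m)||m|^b]\le2\nu_{ki+b}$, which follows from Lemma 1(a). This proves (10).

*Step 3: summation.* By (8), (10) and (6),
$$\rho^{2(i+r)}\mathbb E\|\mathcal E_a^{i,r}\|^2\le Cr^2\,\frac{n_D^{2i}}{i!^2}\,\frac{(\rho n_D)^r}{r!}\Big[(1+\eta)^{kr}\nu_{ki+s}^2\,\nu_{kr+a-s}+C^r\nu_{k(i+r)+a}^2\Big].$$
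Lemma 1(a) gives
$$\nu_{ki+s}\le Cq\,\nu_{ki},\qquad\nu_{kr+a-s}\le Cd^{(s-a)/2}\nu_{kr},\qquad\nu_{k(i+r)+a}\le Cq^{a/s}\nu_{k(i+r)}.$$
Together with $(i+r)!/i!\le D^r$ and $\rho\le\vartheta$, this bounds the right side by
$$Cq^2d^{(s-a)/2}B_i^2\,r^2B_r\vartheta'^r+q^{2a/s}B_{i+r}^2(C\delta')^{2r}.$$
Sum the square roots over $i$ and $r$, using $\sum_jB_j\le C$. In $L^2$ norm,
$$|\mathcal E_s|_\rho\lesssim q(\delta+\delta'),\qquad|\mathcal E_0|_\rho\lesssim qd^{s/4}\delta+\delta'.$$
This handles the third and fourth quantities, since by (4)
$$\frac{\delta'^2}{q^2d^{s/2}}=\Big(\frac{D^2}{n_D}\Big)^{1-s/2}\Big(\frac d{n_D}\Big)^{s/2}\to0.$$

For the fifth, take $a=0$ and replace (10) by the bound $4J(ki,kr)$, which follows from $|K|\le(|t|+A|u|)^k$. The same summation gives $|\mathcal E_0|_\rho\lesssim\delta+\delta'$ in $L^2$. ∎

*Proof of Theorem 2.* Condition (3) says that $\Delta^2:=((1+\gamma)\rho)^Dd^{s/2}\to0$. Set $\vartheta=\Delta^{1/D}/(1+\gamma)$. Then $(\rho/\vartheta)^D=\Delta d^{-s/2}$, so $\rho\le\vartheta$ and Lemma 4 applies.

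A Neumann series for $1/\tilde Z$ gives
$$|\tilde M|_\rho\le|\tilde M|_\tau=o_P(d^{-s/4}).$$
Hence $|\mathcal E_s-\tilde M\mathcal E_0|_\rho=o_P(q)$. Next,
$$|Z-\bar Z|_\rho\le|\bar Z|_\rho\,|\tilde Z-1|_\rho+|\mathcal E_0|_\rho\to0\quad\text{in }L^2.\tag{11}$$
Since $|1/\bar Z|_\rho\le C$, another Neumann series gives $|1/Z-1/\bar Z|_\rho=o_P(1)$. Substituting in (7) and using $|\bar U|_\rho\le Cq$, we find
$$|M-\tilde M-\bar U/\bar Z|_\rho=o_P(q).$$
Finally,
$$\rho^D\|\tilde M_D\|\le(\rho/\tau)^D|\tilde M|_\tau=\Delta^{1/2}d^{-s/4}\cdot o_P(d^{-s/4})=o_P(q).$$
Thus $\rho^D\|M_D-c_Df(\theta^\star)\|=o_P(q)$, while $\rho^Dc_D\asymp q$ by Lemma 3. Also $c_D\gtrsim q\ge1/d$, because $\rho\le1$. ∎

## Appendix C. Proof of Theorem 3

By (3) and (4), $n\ge d\ge2D$ for large $d$.

*Analyticity.* Let $\Lambda=n\|Y\|+n$ for tensor PCA, and $\Lambda=1+2\sup_z\sum_i|\psi_i(z)|$ for single-index models. Then $|\log w_\epsilon(z)|\le\Lambda|\epsilon|$ for complex $|\epsilon|\le1/\Lambda$. In both models $\mathbb E\Lambda\le Cnd^{k/2}=o(n^k)$. So with probability $1-o(1)$,
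$$|\log w_\epsilon(z)|\le1/2\qquad\text{for all }z\text{ and all complex }|\epsilon|\le n^{-k}.$$
Condition on such data. The weights used by the algorithm are then positive. On the same disc, $M$ is analytic and $\|M(\epsilon)\|\le e^{1/2}/(2-e^{1/2})\le5$. Cauchy's estimate gives $\|M_l\|\le5n^{kl}$.

*Interpolation.* For $j\le2D$ we have $jhn^k\le h^{3/4}$. Hence $M(jh)$ differs from its Taylor polynomial of degree $2D$ by at most $10h^{3D/2}$. By Lagrange interpolation, $\sum_j\omega_jj^l=\mathbf 1_{l=D}$ for $0\le l\le2D$. Also $|\omega_j|\le(2D+1)!/(j!\,(2D-j)!)$, so $\sum_j|\omega_j|\le(2D+1)4^D\le12^D$. Therefore
$$\Big\|\sum_j\omega_jM(jh)-h^DM_D\Big\|\le10\cdot12^Dh^{3D/2}.$$

*Ergodic error.* The diffusion (2) is reversible for the measure proportional to $w_\epsilon\,d\mu$, whose density with respect to $\mu$ lies in $[1/e,e]$. Comparing variances and Dirichlet forms with those of $\mu$ shows that its spectral gap is at least $cd$. At stationarity, the time average of $f$ thus has mean squared error at most $C/(dT)$. Starting from $\mu$ costs at most a factor $e$. Hence
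$$\mathbb E\|\hat M^{(j)}-M(jh)\|\le CT^{-1/2}=Ch^{3D/2}.$$

*Conclusion.* Combining the two errors and using $c_D\gtrsim1/d$,
$$\mathbb E\Big\|\frac{\hat M}{h^Dc_D}-\frac{M_D}{c_D}\Big\|\le Cd\,(12\sqrt h)^D\to0.$$
By Theorem 2, $\|\hat M/(h^Dc_D)-f(\theta^\star)\|\to0$ in probability. This proves the claim for odd $k$. For even $k$, $f(\theta^\star)$ has top eigenvector $\theta^\star$ and eigengap one, so the claim follows from the Davis–Kahan theorem.

For the discrete algorithm, replace each time average by the mean of $f$ over $\lceil T\rceil$ independent stationary samples. To generate one, draw $z\sim\mu$ and accept it with probability $w_\epsilon(z)/2\in[0.3,1]$. The error is again $O(T^{-1/2})$. Only the current point, the running sums and the weights $\omega_j$ are stored. ∎

## Appendix D. Proof of Theorem 4

We adapt the cumulant method of Schramm and Wein (2022) to Poisson samples. We first bound cumulants on the sphere, using an expansion modeled on the monotone factorizations of Matsumoto and Novak (2013).

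**Lemma 5.** *Let $z\sim\mu$, $1\le r\le D$ and $l_1,\dots,l_r\ge k$. The joint cumulant tensor $\kappa=\kappa(z^{\otimes s},z^{\otimes l_1},\dots,z^{\otimes l_r})$ satisfies $\|\kappa\|^2\le3^{kr+s}\nu_{kr+s}$.*

*Proof.* If $s+\sum_il_i$ is odd, then $\kappa=0$. Otherwise call this sum $2p$. By Lemma 1(a), $3^l\nu_l$ is nonincreasing in $l$ for $l\le d/20$.

*Case $2p>d/20$.* We have $\|\mathbb Ez^{\otimes l}\|^2=\mathbb ER^l\le\nu_l$. The moment–cumulant formula and Lemma 1(a) give
$$\|\kappa\|^2\le(r+1)^{2(r+1)}\nu_{2p}\le(r+1)^{2(r+1)}\,3^{-\lfloor d/20\rfloor}\,3^{kr+s}\nu_{kr+s}.$$
This suffices because $D\log D=o(d)$.

*Case $2p\le d/20$.* Recall that
$$\mathbb Ez^{\otimes2p}=d^{-p}\varphi(p)\sum_\pi\delta_\pi,\qquad\varphi(p)=\prod_{i=0}^{p-1}(1+2i/d)^{-1}.$$
The sum is over pairings of the $2p$ indices, and $\delta_\pi$ is the corresponding product of Kronecker deltas. Each pairing defines a multigraph with $p$ edges on the $r+1$ arguments of $\kappa$. The moment–cumulant formula gives $\kappa=d^{-p}\sum_\pi c_\pi\delta_\pi$, with
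$$c_\pi=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\varphi(p_I).$$
Here $\mathcal P$ runs over partitions of the set of connected components, and $p_I$ is the number of edges in the block $I$.

Order the edges. Call an *assignment* a choice, for each edge, of a finite and possibly empty list of earlier edges, with repetitions allowed. Give it weight $(-2/d)^{\text{total length}}$. Expanding the geometric series shows that $\varphi(p)$ is the total weight of all assignments. Likewise, $\prod_I\varphi(p_I)$ is the total weight of those in which each edge lists only edges of its own block.

By Möbius inversion, $c_\pi$ is the total weight of the assignments that link all the components together. Bounding by the absolute weights of all assignments,
$$|c_\pi|\le\prod_{i<p}(1-2i/d)^{-1}\le3^p\varphi(p).$$
The tensors $\delta_\pi$ have nonnegative entries, so $|\kappa|\le3^p\,\mathbb Ez^{\otimes2p}$ entrywise. Hence $\|\kappa\|^2\le3^{2p}\nu_{2p}\le3^{kr+s}\nu_{kr+s}$. ∎

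*Proof of Theorem 4.* Let $L_\theta=dP_\theta/dQ$ for one sample. Since $\sigma$ is bounded and the noise is Gaussian, $\ell\le L_\theta\le1/\ell$ with $\ell(y)=e^{-C(1+|y|)}$. Put $\mathcal H=L^2(\ell\,dQ)$ and $X_\theta=L_\theta/\ell$. Then $\int g\,dP_\theta=\langle g,X_\theta\rangle_{\mathcal H}$ and $\|X_\theta\|_{\mathcal H}^2\le\mathbb E\ell^{-3}\le C$.

The Hermite expansion $L_\theta=\sum_l\zeta_l(y)h_l(\theta\cdot x)$ gives
$$\langle X_\theta,X_{\theta'}\rangle_{\mathcal H}=\sum_{l\ge0}b_l(\theta\cdot\theta')^l,\qquad b_l=\mathbb E[\zeta_l^2/\ell].$$
Here $\sum_lb_l\le C$, and $b_l=0$ for $0<l<k$. Up to a linear isometry, $X_\theta$ is therefore $\bigoplus_l\sqrt{b_l}\,\theta^{\otimes l}$.

Let $\kappa_r$ be the joint cumulant tensor of $f(\theta^\star)$ and $r$ copies of $X_{\theta^\star}$. Then $\kappa_0=0$. Constants do not contribute to higher cumulants, so Lemma 5 gives
$$\|\kappa_r\|^2\le C^r\nu_{kr+s}\qquad(1\le r\le D).\tag{12}$$

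Given $F$ with kernels $g_j$, define the polynomial $\Phi(X)=\sum_jn^j\langle g_j,X^{\otimes j}\rangle$ on $\mathcal H$. We use the Fock space identity of Last and Penrose (2011). For a square-integrable function $F$ of a Poisson process of intensity $\Pi$, it states that
$$\mathbb E\|F\|^2=\sum_{r\ge0}\frac1{r!}\int\big\|\mathbb E\,\mathsf D_{\xi_1}\cdots\mathsf D_{\xi_r}F\big\|^2\,d\Pi^{\otimes r},$$
where $\mathsf D_\xi F$ is the change in $F$ when the point $\xi$ is added.

For $\Pi=nP_\theta$, the inner expectation equals
$$\sum_{j\ge r}\frac{j!\,n^{j-r}}{(j-r)!}\int g_j(\xi_1,\dots,\xi_r,\cdot)\,dP_\theta^{\otimes(j-r)}=n^{-r}\nabla^r\Phi(X_\theta)(\xi_1,\dots,\xi_r).$$
Using $P_\theta\ge\ell Q$, and then Jensen's inequality in $\theta^\star$, we get
$$\mathbb E\|F\|^2\ge\sum_{r=0}^D\frac{\|\mathbb E\nabla^r\Phi(X_{\theta^\star})\|_{\mathcal H^{\otimes r}}^2}{r!\,n^r}.$$
On the other hand, group the moment–cumulant formula by the block that contains $f$. This gives
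$$\mathbb E\langle F,f(\theta^\star)\rangle=\mathbb E\langle\Phi(X_{\theta^\star}),f(\theta^\star)\rangle=\sum_{r=1}^D\frac1{r!}\big\langle\kappa_r,\mathbb E\nabla^r\Phi(X_{\theta^\star})\big\rangle.$$
By Cauchy–Schwarz, (12) and Lemma 1,
$$\frac{(\mathbb E\langle F,f(\theta^\star)\rangle)^2}{\mathbb E\|F\|^2}\le\sum_{r=1}^D\frac{n^r}{r!}\|\kappa_r\|^2\le d^{-s/2}\sum_{r=1}^D\Big(\frac{Cn}{n_D}\Big)^r\le\sum_{r=1}^D\Big(\frac{Cn}{n_D^\star}\Big)^r.$$
If $Cn/n_D^\star\le1/2$, the sum is at most $2Cn/n_D^\star$. Otherwise the same bound holds because the left side is at most one. ∎

## Appendix E. Proof of Theorem 5

*Part 1.* Let $l_0\ge k$ bound the degrees of the kernels of $F$, and put $H_\theta=\sum_{l=k}^{l_0}\zeta_l(y)h_l(\theta\cdot x)$. On polynomials of degree at most $l_0$ in $x$, integration against $P_\theta$ agrees with integration against $(1+H_\theta)\,dQ$. Also $\mathbb E_QH_\theta=0$ and
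$$\mathbb E_Q[H_\theta H_{\theta'}]=\chi(\theta\cdot\theta'),\qquad\chi(R)=\sum_{l=k}^{l_0}\lambda_l^2R^l.$$

Condition on $n'$ and expand $\prod_i(1+H_\theta(x_i,y_i))$ over subsets of the samples. Terms from distinct subsets are orthogonal under $Q$. Terms from subsets of size greater than $D$ are orthogonal to $F$. Hence
$$\big(\mathbb E_P[F\mid n']-\mathbb E_Q[F\mid n']\big)^2\le\mathrm{Var}_Q(F\mid n')\sum_{j=1}^D\binom{n'}j\mathbb E\chi(R)^j.$$
Since $\mathbb E\binom{n'}j=n^j/j!$, Cauchy–Schwarz over $n'$ gives
$$(\mathbb E_PF-\mathbb E_QF)^2\le\mathrm{Var}_Q(F)\sum_{j=1}^D\frac{n^j}{j!}\,\mathbb E|\chi(R)|^j.$$

Because $\lambda_l\le1$, there is a constant $r_0\in(0,1)$ such that $|\chi(R)|\le(1+\gamma)\lambda^2|R|^k$ for $|R|\le r_0$. This region contributes at most $\sum_{j=1}^D(1-\gamma^2)^jB_j$ to the sum, which tends to zero by Lemma 1(b).

For $|R|>r_0$, use $|\chi(R)|\le2/(1-R^2)$. The density of $R$ is at most $\sqrt d\,(1-R^2)^{(d-3)/2}$, and $n\le Cd^{k/2}$. So this region contributes at most $d^{O(D)}(1-r_0^2)^{(d-3)/2-D}$, which also tends to zero.

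*Part 2.* Since $n_{D-1}\sim n_D$, we may assume that $kD$ is even, after halving $\gamma$. Take
$$F=Z_D=\sum_{i_1<\dots<i_D}\mathbb E_z\big[\psi_{i_1}(z)\cdots\psi_{i_D}(z)\big].$$
Under $P$, its mean is $\bar Z_D=\rho^{-D}$ for every $\theta^\star$. Lemma 4 with $\vartheta=\rho$ yields (11), so $\mathrm{Var}_PF=o(\rho^{-2D})$. Under $Q$, its mean is zero and its variance is
$$\bar n^D\,\mathbb ER^{kD}/D!=\rho^{-D}=o(\rho^{-2D}).\qquad∎$$
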